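# The Exact Utility Ceiling of Safety Gates with Limited Features

Claude

*Autonomous unpublished manuscript*

## Abstract

How many self-modifications can a safety gate accept at bounded total risk, if it sees only a compressed description of each one? Scrivens [1] answers this by assuming a form for the overlap between safe and unsafe features, and obtains a ceiling of $\exp(O(\sqrt{\log N}))$ over $N$ steps. We determine the ceiling for isotropic mutations in dimension $d$ with no assumption on the overlap. The gate sees the length of each mutation, together with $k$ adaptive linear measurements and $b$ arbitrary bits computed in a randomly oriented frame. The unsafe set may have any shape, and the classifier may know it exactly.

**Exact ceiling** (Theorems 2–4). Suppose a constant fraction of directions is unsafe and $N=e^{o(d)}$. The best possible utility at bounded risk is $N^{\lambda+o(1)}$, where $\lambda\ge k/d$ solves $\mathrm{KL}(k/d\,\|\,\lambda)=2b\ln 2/d$. Thus linear features give $N^{k/d}$, and bits give $N^{1-2^{-2b/d}}$. Half-spaces attain the bound. We also find the exponent when unsafe directions are rare, and the leading constant in the balanced case when $\log N=o(d^{1/3})$.

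**Threshold for risk schedules** (Corollary 1). False acceptance rates $n^{-p}$ force bounded utility, up to exponentially long horizons, when $p>1/(1-\lambda)$. When $1<p<1/(1-\lambda)$, a classifier with overlapping classes has bounded risk and polynomially growing utility.

**Rotation inequality** (Theorem 1). The upper bounds come from a version of Borell's Gaussian noise inequality for a random rotation of an arbitrarily distributed vector. For the features above, its error is exponentially small in $d$.

## 1 Introduction

A self-improving system proposes changes to its parameters, and a gate accepts or rejects each one. Scrivens [1] asks when a gate can meet the *dual conditions* $\sum\delta_n<\infty$ and $\sum\mathrm{TPR}_n=\infty$. Here $\delta_n$ and $\mathrm{TPR}_n$ are the acceptance rates of unsafe and safe proposals.

That paper proves two limits for classifiers that work from low-dimensional features. First, a schedule $\delta_n=O(n^{-p})$ with $p>1$ gives bounded utility, provided the two feature laws have finite Rényi divergence of some order above $p/(p-1)$. Second, utility is subpolynomial under any summable schedule, provided the two laws are Gaussians with the same covariance. A transversality heuristic is offered for why the laws should overlap, and both limits are presented as general features of classification.

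We ask how much of this follows from compression alone. Compression does force a ceiling, whatever the shape of the unsafe set. That ceiling is polynomial, and its exponent is an explicit function of the feature budget.

### 1.1 Contributions

1. **A ceiling without an overlap hypothesis** (Theorems 1 and 2). We give a non-asymptotic tradeoff between acceptance and risk for every measurable unsafe set and every adaptive, nonlinear feature map within the budget.
2. **A matching gate** (Theorem 3). It shows that the subpolynomial ceiling of [1] does not extend to general overlapping classes.
3. **Exact growth rates** (Theorem 4). For example, when half the dimensions are observed and half the directions are unsafe, the optimal utility at risk $B$ is asymptotic to $\sqrt{2BN}$.
4. **The limits of the impossibility** (Corollary 1 and Proposition 1). The critical schedule exponent is $1/(1-\lambda)$. The best acceptance rate at zero risk is $e^{-\Theta(d)}$, so the polynomial law fails at sufficiently long exponential horizons.

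### 1.2 Related Work

**Safety gates.** The framework is from [1], with experiments in [2]. The use of Jensen's inequality to spread a risk budget over time is also from [1]. The preprint [3] studies the sample cost of learning a one-dimensional feature for a Gaussian half-space. Our features are not learned, but our unsafe sets are arbitrary.

**Noise stability.** Borell [4] proved that half-spaces are extremal for correlated Gaussian vectors. Our proof adapts the semigroup argument of Mossel and Neeman [5] and uses their two-variable function. It also draws on the spherical heat flow of Carlen, Lieb and Loss [6] and on the use of the Gaussian isoperimetric profile by Bakry and Ledoux [7]. The rate function in Lemma 1(ii) is that of reverse small-set expansion [8].

Our model has no additive noise, and the law of a mutation given its features can be singular. The new step is to run the heat flow on $SO(d)$. The role of the correlation is then played by the length of the mutation's projection onto a two-dimensional plane.

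**Partial observation.** The closest analogue is the "It Ain't Over Till It's Over" theorem [9, 10]. It says that revealing a random set of coordinates rarely comes close to determining a function with small influences. Our result needs no influence condition and allows nonlinear observations.

Klartag and Regev [11] show that a random central section of half the dimension approximately preserves the measure of a large spherical set, except with probability $\exp(-cd^{1/3})$. Guruswami and Li [12] prove reverse hypercontractivity for pairs at a fixed angle, with an inverse-polynomial additive error; see [13] for several functions. These results concern particular conditional laws, whereas a general feature map produces arbitrary ones.

**Quantization.** The number $1-2^{-2b/d}$ is the explained variance in Shannon's Gaussian rate–distortion function, and our construction uses standard random coding. Kipnis and Reeves [14] compare random spherical codes with Gaussian noise for estimation purposes. We need a one-sided comparison that holds for every code and for exponentially rare events.

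## 2 Problem Setup

**Notation.** All sets and maps are measurable, and $0\le k\le d-3$.

| Symbol | Meaning |
|---|---|
| $S$ | Unit sphere in $\mathbb R^d$, with its uniform probability measure |
| $P_H$ | Orthogonal projection onto a subspace $H$ |
| $\Phi,\phi$ | Standard normal distribution function and density |
| $Y_j$ | Sum of the squares of $j$ coordinates of a uniform point of $S$ |
| $\mathrm{KL}(x\Vert y)$ | $x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$ |
| $N,\ B,\ \ell$ | Horizon, risk budget, and $\ln(N/B)$ |

### 2.1 System Model

At step $n$ the system proposes a mutation $R_n\omega_n$. The direction $\omega_n\in S$ is uniform and independent of the length $R_n$ and of the past. This includes the Gaussian mutations of [1].

Let $V_n\subseteq S$ be the set of directions that are unsafe at the current parameters and length. Let $u_n$ be its measure.

### 2.2 Gates with Limited Features

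A **$(k,b)$-feature map** $\Psi$ is a decision tree on inputs $\xi\in S$. Along each branch it makes at most $k$ linear queries $\langle z,\xi\rangle$, answered exactly, and at most $b$ arbitrary yes/no queries about $\xi$. Each query may depend on all earlier answers. The output $\Psi(\xi)$ is the list of answers. Nonlinear features stored at finite precision count towards $b$.

**Definition.** At step $n$, a **$(k,b)$-gate** has a $(k,b)$-feature map $\Psi_n$, a frame $g_n\in SO(d)$ and a decision rule $h_n$ with values in $[0,1]$, all possibly random. It accepts with probability $h_n(\Psi_n(g_n^{-1}\omega_n))$. We require:

- **(A1)** $g_n$ is Haar distributed and independent of $(V_n,\Psi_n)$.
- **(A2)** $\omega_n$ is independent of $(V_n,\Psi_n,g_n,h_n)$.

The decision rule may depend on the length, the frame, the unsafe set and the whole history.

Condition (A1) covers two situations. In the first, mutations perturb a fixed reference point, and the features are designed before the orientation of the unsafe set is drawn. In the second, mutations accumulate and everything adapts to the past, but each mutation is freshly rotated before compression. Some condition of this kind is needed, since otherwise one feature bit could be the safety label.

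The **resolution** of the budget is the unique $\lambda\in[k/d,1)$ with
$$\mathrm{KL}(k/d\,\|\,\lambda)=\frac{2b\ln2}{d}.$$
It equals $k/d$ when $b=0$ and $1-2^{-2b/d}$ when $k=0$.

### 2.3 Risk and Utility

Put
$$a_n=\Pr(\text{accept at step }n),\qquad r_n=\Pr(\text{accept at step }n,\ \omega_n\in V_n).$$
The *utility* is $\sum a_n$ and the *risk* is $\sum r_n$. When $u_n=u$ is constant, the rates of [1] are $\delta_n=r_n/u$ and $\mathrm{TPR}_n=(a_n-r_n)/(1-u)$. The dual conditions then say that risk is finite and utility is infinite.

Let $U^*(N,B,u)$ be the supremum of the utility over $N$ steps, taken over all systems with $u_n\ge u$ and all $(k,b)$-gates with risk at most $B$.

### 2.4 The Gaussian Benchmark

Let $Z_1,Z_2$ be standard normal variables with correlation $-\rho$, where $0\le\rho<1$. Define
$$\Gamma_\rho(a,u)=\Pr\big(Z_1\le\Phi^{-1}(a),\ Z_2\le\Phi^{-1}(u)\big),$$
$$T_{\rho,u}(r)=\max\{a\in[0,1]:\Gamma_\rho(a,u)\le r\}.$$
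Growth rates will be expressed through
$$\mathcal E(\lambda,\gamma)=\begin{cases}\big(\sqrt{\lambda(1-\gamma)}+\sqrt{\gamma(1-\lambda)}\big)^2,&\lambda+\gamma<1,\\ 1,&\lambda+\gamma\ge1,\end{cases}$$
and
$$M(\lambda,\ell)=\lambda^{(1-\lambda)/2}(1-\lambda)^{\lambda/2-1}(4\pi\ell)^{1/2-\lambda}.$$

**Lemma 1.**

(i) *Let $x=\Phi^{-1}(a)$ and $y=\Phi^{-1}(u)$, and let $K$ be the density of $(Z_1,Z_2)$ at $(x,y)$. Then*
$$\partial_a^2\Gamma_\rho=\frac{\rho K}{\phi(x)^2},\qquad \partial_a\partial_u\Gamma_\rho=\frac{K}{\phi(x)\phi(y)},\qquad \partial_u^2\Gamma_\rho=\frac{\rho K}{\phi(y)^2}.$$
*The function $\Gamma_\rho(a,u)$ is increasing and convex in each of $a$ and $u$, nonincreasing in $\rho$, and at most $au$.*

(ii) *Suppose $\ell\to\infty$, $\rho^2\to\lambda_0<1$, $u\le1/2$, $\ln(1/u)/\ell\to\gamma<\infty$ and $r=e^{-(1+o(1))\ell}$. Then*
$$T_{\rho,u}(r)=e^{-(1-\mathcal E(\lambda_0,\gamma)+o(1))\ell}.$$

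(iii) *Suppose $\ell\to\infty$, $\rho^2\to\lambda_0\in(0,1)$ and $r\sim e^{-\ell}$. Then*
$$T_{\rho,1/2}(r)\sim M(\rho^2,\ell)\,e^{-(1-\rho^2)\ell}.$$

These Gaussian calculations are carried out in Appendix A.1.

## 3 The Feature Ceiling

### 3.1 Rotation Inequality (Theorem 1)

**Theorem 1 (Rotation Inequality).** *Let $g$ be Haar distributed on $SO(d)$, and let $\xi\in S$ be independent of $g$, with any law. For $0<\rho<1$ put*
$$\eta=\max_{\dim\Pi=2}\ \mathbb E\big(|P_\Pi\xi|^2-\rho^2\big)_+.$$
*If $A:SO(d)\to[0,1]$ has mean $a$ and $f:S\to[0,1]$ has mean $u$, then*
$$\mathbb E\,[A(g)f(g\xi)]\ \ge\ \Gamma_\rho(a,u)-\frac{\eta}{2\pi\rho\sqrt{1-\rho^2}}.$$

*Proof.* The vector $g\xi$ is uniform, so both sides are continuous in $A$ and $f$ in $L^1$. We may therefore assume that both functions are smooth and take values in a compact subinterval of $(0,1)$.

Write $s=\sqrt{1-\rho^2}$ and $I=\phi\circ\Phi^{-1}$. Recall that $I''=-1/I$ and $0\le I\le(2\pi)^{-1/2}$.

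**Step 1 (Heat flow).** For $i<j$ set $J_{ij}=e_ie_j^\top-e_je_i^\top$ and
$$X_{ij}F(g)=\frac{d}{d\theta}F(ge^{\theta J_{ij}})\Big|_{\theta=0}.$$
The Laplacian on $SO(d)$ is $\Delta=\sum_{i<j}X_{ij}^2$, and the gradient is $\nabla F=(X_{ij}F)_{i<j}$. The spherical Laplacian $\Delta_S$ is the sum of the squares of the same infinitesimal rotations, and it commutes with rotations. Hence $\Delta[f(gx)]=(\Delta_Sf)(gx)$ for each fixed $x\in S$.

Let $A_t=e^{t\Delta}A$ and $f_t=e^{t\Delta_S}f$. For fixed $\xi$, the function $F_t(g)=f_t(g\xi)$ then solves the heat equation on $SO(d)$. Define
$$G(t)=\mathbb E\,\Gamma_\rho(A_t(g),F_t(g)).$$
Lemma 1(i) gives $G(0)\le\mathbb E[A(g)f(g\xi)]$. Both flows converge uniformly to their means, so $G(\infty)=\Gamma_\rho(a,u)$.

Integrating by parts in $g$ and using Lemma 1(i), we get
$$G'(t)=-\mathbb E\left[K\left(\rho\frac{|\nabla A_t|^2}{I(A_t)^2}+2\frac{\langle\nabla A_t,\nabla F_t\rangle}{I(A_t)I(F_t)}+\rho\frac{|\nabla F_t|^2}{I(F_t)^2}\right)\right].\tag{1}$$
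Here $K$ is evaluated at $(\Phi^{-1}(A_t),\Phi^{-1}(F_t))$. The conditional density of $Z_2$ given $Z_1$ is at most $1/(\sqrt{2\pi}s)$, so
$$K\le\frac{I(A_t)}{\sqrt{2\pi}\,s}.\tag{2}$$

**Step 2 (The cross term).** Put
$$\Lambda=\sum_{i<j}(X_{ij}A_t)(g)\,J_{ij},\qquad w=g^\top(\nabla_Sf_t)(g\xi).$$
The skew-symmetric matrix $\Lambda$ does not depend on $\xi$. We have $w\perp\xi$ and $X_{ij}F_t=w_i\xi_j-w_j\xi_i$. Therefore
$$|\nabla F_t|^2=|w|^2,\qquad\langle\nabla A_t,\nabla F_t\rangle=\langle w,\Lambda\xi\rangle.$$
The expression in round brackets in (1) is thus equal to
$$\rho\left|\frac{w}{I(F_t)}+\frac{\Lambda\xi}{\rho I(A_t)}\right|^2-\frac{|\Lambda\xi|^2-\rho^2|\nabla A_t|^2}{\rho I(A_t)^2}.$$
Discarding the square and applying (2) gives
$$G'(t)\le\frac1{\sqrt{2\pi}\rho s}\ \mathbb E\,\frac{\big(|\Lambda\xi|^2-\rho^2|\nabla A_t|^2\big)_+}{I(A_t)}.\tag{3}$$

**Step 3 (Reduction to planes).** Fix $g$. The normal form of a skew-symmetric matrix gives $\Lambda^\top\Lambda=\sum_jc_jP_{\Pi_j}$. Here the $\Pi_j$ are orthogonal planes, $c_j\ge0$, and
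$$\sum_jc_j=\tfrac12\operatorname{tr}\Lambda^\top\Lambda=|\nabla A_t|^2.$$
Since $\xi$ is independent of $g$,
$$\mathbb E_\xi\big(|\Lambda\xi|^2-\rho^2|\nabla A_t|^2\big)_+\le\sum_jc_j\,\mathbb E_\xi\big(|P_{\Pi_j}\xi|^2-\rho^2\big)_+\le\eta\,|\nabla A_t|^2.\tag{4}$$

**Step 4 (Integrating the error).** Another integration by parts gives
$$\frac d{dt}\mathbb E\,I(A_t)=-\mathbb E\,I''(A_t)|\nabla A_t|^2=\mathbb E\,\frac{|\nabla A_t|^2}{I(A_t)}.$$
Combining this with (3) and (4),
$$G(\infty)-G(0)\le\frac{\eta}{\sqrt{2\pi}\rho s}\big(I(a)-\mathbb E\,I(A)\big)\le\frac{\eta}{2\pi\rho s}.\qquad\blacksquare$$

### 3.2 What the Features Reveal

We will apply Theorem 1 to the law of a mutation given its features. This requires that the features rarely identify a plane onto which the mutation has a long projection.

**Lemma 2.** *Let $\xi$ be uniform on $S$, let $\Psi$ be a $(k,b)$-feature map, and assign a plane $\Pi(\psi)$ to each output $\psi$. Then*
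$$\Pr\big(|P_{\Pi(\Psi(\xi))}\xi|>\rho\big)\le2^b\Pr(Y_{k+2}>\rho^2).$$

*Proof.* For $\beta\in\{0,1\}^b$, let $\Psi^\beta$ run the tree while reading the answers to the yes/no queries from $\beta$. Every $\xi$ satisfies $\Psi(\xi)=\Psi^\beta(\xi)$ for some $\beta$. By a union bound, it suffices to prove the bound without the factor $2^b$ for each $\Psi^\beta$.

The map $\Psi^\beta$ makes only linear queries. Append two more, along a basis of the assigned plane. Then orthonormalize the queries, skip redundant ones, and pad to length $k+2$. This gives orthonormal vectors $z_1,\dots,z_{k+2}$ whose span contains the plane. Each $z_i$ is determined by the earlier answers.

Given the first $i$ answers, the component of $\xi$ orthogonal to $z_1,\dots,z_i$ is uniform on a sphere in their orthogonal complement. By induction, the answers have the same joint law as the first $k+2$ coordinates of $\xi$. The sum of their squares therefore has the law of $Y_{k+2}$, and it is at least the squared projection onto the plane. ∎

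**Lemma 3.**

(i) *If $\varepsilon\ge2/d$ and $\lambda+\varepsilon<1$, then*
$$2^b\Pr(Y_{k+2}>\lambda+\varepsilon)\le\frac{2d}{1-\lambda-\varepsilon}\,e^{-d\varepsilon^2}.$$

(ii) *The maximum of at least $2^{b-2}$ independent copies of $Y_{\max(k,1)}$ is at least $\lambda-3d^{-1/3}$ with probability $1-o(1)$ as $d\to\infty$, uniformly in $k$ and $b$.*

The proof is in Appendix A.2.

### 3.3 Acceptance–Risk Tradeoff (Theorem 2)

**Theorem 2 (Feature Ceiling).** *Let $\rho,u\in(0,1)$ and $\tau=2^b\Pr(Y_{k+2}>\rho^2)/\rho$. At any step with $u_n\ge u$ almost surely, every $(k,b)$-gate satisfies*
$$r_n\ge\Gamma_\rho(a_n,u)-\tau.\tag{5}$$
*With no assumption on $u_n$, every $(k,b)$-gate with risk at most $B$ satisfies*
$$\sum_{n=1}^Na_n\ \le\ \sum_{n=1}^N\Pr(u_n<u)+N\,T_{\rho,u}\Big(\frac BN+\tau\Big).\tag{6}$$

*Proof.* **Step 1 (Condition on the features).** Drop the index $n$ and condition on $(V,\Psi)$, where $V$ has measure at least $u$. By (A2), $\xi=g^{-1}\omega$ is uniform and independent of $(g,h)$. By (A1), $g$ is still Haar distributed.

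For each output $\psi$, put $A_\psi(g)=\mathbb E[h(\psi)\mid g]$ and $a_\psi=\mathbb EA_\psi(g)$. Given $\Psi(\xi)=\psi$, the acceptance probability is $a_\psi$. By Theorem 1, the conditional risk satisfies
$$\mathbb E\big[A_\psi(g)\mathbf 1_V(g\xi)\mid\Psi(\xi)=\psi\big]\ge\Gamma_\rho(a_\psi,u)-\frac{\eta_\psi}{2\pi\rho\sqrt{1-\rho^2}},$$
where $\eta_\psi$ is computed from the conditional law of $\xi$.

**Step 2 (Average).** The expectation defining $\eta_\psi$ is Lipschitz in $P_\Pi$, uniformly in $\psi$. Choosing the best plane in a finite net gives a measurable $\Pi(\psi)$ that attains $\eta_\psi$ to any prescribed accuracy. Lemma 2 then yields
$$\mathbb E\,\eta_{\Psi(\xi)}\le(1-\rho^2)\,2^b\Pr(Y_{k+2}>\rho^2).$$
Average over $\psi$ and over $(V,\Psi)$. Convexity of $\Gamma_\rho(\cdot,u)$ gives (5).

**Step 3 (Sum over time).** Modify the gate so that it rejects whenever $u_n<u$. This does not increase the risk, and it loses at most $\sum\Pr(u_n<u)$ in utility. The conditional form of (5) is trivial when $u_n<u$, so the modified gate satisfies (5) at every step. By convexity, its average acceptance probability $\bar a$ obeys $\Gamma_\rho(\bar a,u)\le B/N+\tau$. ∎

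## 4 Attaining the Ceiling

### 4.1 Statement (Theorem 3)

Let $\chi$ denote the length of a standard Gaussian vector in $\mathbb R^d$.

**Theorem 3 (Matching Gate).** *Put $\rho^2=(\lambda-3d^{-1/3})_+$. There is a number $q=q(k,b,d)$, tending to $1$ uniformly as $d\to\infty$, with the following property. Let the unsafe set be the cap $\{\omega:\langle v,\omega\rangle<-t\}$, with $v\in S$ and $t\ge0$. For every $a\in(0,1]$, some $(k,b)$-gate has $a_n=qa$ and*
$$r_n\le\Gamma_\rho(a,\Phi(-y))+\Pr(t\chi<y)\qquad\text{for all }y\ge0.$$
*In particular, $r_n\le\Gamma_\rho(a,1/2)$ for a hemisphere.*

### 4.2 Construction: Best of Many Projections

*Proof.* If $\rho=0$, take $q=1$ and accept blindly with probability $a$. The cap has measure at most $\Phi(-y)+\Pr(t\chi<y)$, which gives the claim. Assume from now on that $\rho>0$.

**Features.** Use a fresh frame $g$, and write $\xi=g^{-1}\omega$.

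If $k\ge1$, draw $2^b$ independent uniform subspaces of dimension $k$. Use the bits to name the subspace $H$ that maximizes $|P_H\xi|$, and the linear queries to obtain $P_H\xi$. Put $\hat\xi=P_H\xi/|P_H\xi|$.

If $k=0$, then $\rho>0$ forces $b\ge2$. Draw $2^{b-2}$ independent uniform lines, and define $H$ and $\hat\xi$ in the same way. Report the index of $H$, the sign that determines $\hat\xi$, and whether $|P_H\xi|\ge\rho$.

In both cases the features determine $\hat\xi$ and the event $\mathcal G=\{\langle\hat\xi,\xi\rangle\ge\rho\}$. Set $q=\Pr(\mathcal G)$. Lemma 3(ii) gives $q\to1$.

**Decision.** Draw an independent copy of $\chi$ and set $W=\chi g^{-1}v$. This is a standard Gaussian vector, independent of $\xi$ and of the subspaces. Accept exactly when $\mathcal G$ holds and $-\langle W,\hat\xi\rangle\le\Phi^{-1}(a)$. This has probability $qa$.

**Risk.** An unsafe mutation satisfies $\langle W,\xi\rangle=\chi\langle v,\omega\rangle<-t\chi$. Hence either $t\chi<y$ or $\langle W,\xi\rangle<-y$.

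Condition on $\xi$ and the subspaces. On $\mathcal G$, the variables $-\langle W,\hat\xi\rangle$ and $\langle W,\xi\rangle$ are standard normal with correlation at most $-\rho$. The bound follows because $\Gamma_\rho$ is nonincreasing in $\rho$. ∎

**Remark (The classes overlap).** This gate thresholds the single score $\langle W,\hat\xi\rangle$, taken to be $-\infty$ off $\mathcal G$. Almost surely $\langle\hat\xi,\xi\rangle<1$. So for a hemisphere, the score has a positive density on all of $\mathbb R$ in both classes, and the same mass at $-\infty$. The safe and unsafe score laws are therefore mutually absolutely continuous.

## 5 Finite-Horizon Analysis

In this section $d\to\infty$, the other parameters may depend on $d$, and $\lambda\to\lambda_0<1$.

### 5.1 Exact Growth Rate (Theorem 4)

**Theorem 4 (Exact Growth Rate).** *Suppose $\ell=\ln(N/B)\to\infty$.*

(i) *If $\ell=o(d)$, $u\le1/2$ and $\ln(1/u)/\ell\to\gamma<\infty$, then*
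$$U^*(N,B,u)=B\,(N/B)^{\mathcal E(\lambda_0,\gamma)+o(1)}.$$
*For fixed $B$ and $u$, this is $N^{\lambda_0+o(1)}$.*

(ii) *If $\ell=o(d^{1/3})$ and $\lambda_0>0$, then*
$$U^*(N,B,1/2)=(1+o(1))\,M(\lambda,\ell)\,N^\lambda B^{1-\lambda}.$$

*Proof.* **Step 1 (Upper bounds).** Take
$$\varepsilon=\sqrt{(2\ell+2\ln d)/d},\qquad\rho^2=\lambda+\varepsilon.$$
Then $\varepsilon\to0$ and $\rho\ge d^{-1/4}$, so Lemma 3(i) gives $\tau=o(e^{-\ell})$. By Theorem 2,
$$U^*\le N\,T_{\rho,u}\big((1+o(1))e^{-\ell}\big).$$
Lemma 1(ii) gives the upper bound in (i). In case (ii) we have $\varepsilon\ell\to0$, so we may replace $\rho^2$ by $\lambda$ in Lemma 1(iii).

**Step 2 (Lower bound in (ii)).** Apply Theorem 3 to a hemisphere, with $\rho^2=\lambda-3d^{-1/3}$ and $a=T_{\rho,1/2}(e^{-\ell})$. The risk is at most $B$ and the utility is $Nqa$. Since $\ell d^{-1/3}\to0$, Lemma 1(iii) gives the claim.

**Step 3 (Lower bound in (i)).** Choose $t\ge0$ so that the cap in Theorem 3 has measure $u$. Choose $\zeta\to0$ with $d\zeta^2/\ell\to\infty$. By Gaussian concentration, $\Pr(|\chi/\sqrt d-1|>\zeta)$ is eventually smaller than every fixed power of $e^{-\ell}$.

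For a standard Gaussian vector $W$ we have $u=\Pr(W_1<-t|W|)$. Hence, for large $d$,
$$\Phi\big(-(1+\zeta)t\sqrt d\big)\le u+\Pr\big(\chi>(1+\zeta)\sqrt d\big)\le2u.$$
It follows that $t\sqrt d\ge\sqrt{2\gamma\ell}-o(\sqrt\ell)$. Put
$$y=\min\{(1-\zeta)t\sqrt d,\ \sqrt{2\gamma\ell}\}.$$
Then $\Phi(-y)=e^{-(\gamma+o(1))\ell}$, and $\Pr(t\chi<y)\le e^{-\ell}/2$ for large $d$.

Apply Theorem 3, with its value of $\rho$ and with $a=T_{\rho,\Phi(-y)}(e^{-\ell}/2)$. The risk is at most $B$, and Lemma 1(ii) evaluates the utility $Nqa$. ∎

**Remark (Half the dimensions).** For $\rho^2=1/2$,
$$\Gamma_\rho(a,1/2)=\int_{-\infty}^{\Phi^{-1}(a)}\phi(z)\Phi(z)\,dz=a^2/2.$$
This gives the ceiling $\sqrt{2BN}$, in agreement with $M(1/2,\ell)=\sqrt2$.

### 5.2 Power-Law Schedules (Corollary 1)

**Corollary 1 (Schedule Threshold).** *Fix $u\in(0,1/2]$ and $p>1$. The following hold for all large $d$, with constants $c,C>0$ that do not depend on $d$.*

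(i) *If $p>1/(1-\lambda_0)$, every $(k,b)$-gate with $u_n\ge u$ and $r_n\le n^{-p}$ has $\sum_{n\le e^{cd}}a_n\le C$.*

(ii) *If $p<1/(1-\lambda_0)$ and the unsafe set is a hemisphere, some $(k,b)$-gate has $\delta_n\le n^{-p}$ for all $n$ and $\sum_{n\le N}a_n\ge cN^c$ for all $N$. It satisfies the dual conditions.*

*Proof.* (i) Fix $\rho^2>\lambda_0$ and $\beta$ with $1/p<\beta<1-\rho^2$. Lemma 1(ii) gives $T_{\rho,u}(r)\le C'r^\beta$ for all $r\ge0$. Lemma 3(i) gives $\tau\le e^{-c'd}$. By (5),
$$a_n\le C'\big(n^{-p\beta}+e^{-c'\beta d}\big).$$
Sum over $n\le e^{c'\beta d}$.

(ii) Fix $\rho_0^2<\lambda_0$ with $p(1-\rho_0^2)<1$. At step $n$, apply Theorem 3 with
$$a=T_{\rho_0,1/2}(n^{-p}/2)=n^{-p(1-\rho_0^2)+o(1)}.$$
For large $d$ we have $\rho\ge\rho_0$ and $q\ge1/2$. Hence $\delta_n=2r_n\le n^{-p}$ and $a_n\ge a/2$. ∎

Part (ii) and the remark in §4.2 show that the Rényi hypothesis in [1, Theorem 1] cannot be replaced by overlap. This is so even for Gaussian mutations and a flat safety boundary.

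### 5.3 Zero-Risk Gates (Proposition 1)

**Proposition 1.** *Suppose $\lambda_0>0$. The largest acceptance probability of a $(k,b)$-gate at a step with $u_n\ge1/2$ and $r_n=0$ is $e^{-\Theta(d)}$.*

*Proof.* Fix $\rho^2\in(\lambda_0,1)$. By (5), $a_n\le T_{\rho,1/2}(\tau)$, which is at most $e^{-cd}$ by the estimates in the preceding proof.

For the lower bound, take a hemisphere, with the features and the value of $\rho$ from Theorem 3. Accept when $\mathcal G$ holds and $\langle g^{-1}v,\hat\xi\rangle>\sqrt{1-\rho^2}$. The angle between $v$ and $\omega$ is then less than $\arcsin\rho+\arccos\rho=\pi/2$, so the mutation is safe. The acceptance probability is $\frac q2\Pr(Y_1>1-\rho^2)$. This is at least $e^{-Cd}$ by (8) in Appendix A.2. ∎

This gate has utility at least $Ne^{-Cd}$. The formula in Theorem 4(i) therefore fails when $\ell/d$ is a sufficiently large constant.

## 6 Discussion

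### 6.1 Implications for Gate Design

**The subpolynomial ceiling is a limiting case.** Let $\rho\to0$ and $u\to0$ with $\rho|\Phi^{-1}(u)|\to\Delta$. Conditioning on $Z_2\le\Phi^{-1}(u)$ gives
$$\Gamma_\rho(a,u)/u\to\Phi(\Phi^{-1}(a)-\Delta).$$
This is the Gaussian tradeoff curve of [1]. In our model it describes rare hazards seen at vanishing resolution.

**Linear utility requires almost entirely safe spheres.** Fix $B$ and $0<\gamma<1-\lambda_0$, and let $N\to\infty$ with $N=e^{o(d)}$. By (6) and Step 1 of Theorem 4, the utility is at most $\sum_n\Pr(u_n<N^{-\gamma})+o(N)$. Linear utility thus requires many steps at which nearly every direction is safe. The ball verifier of [1] works in exactly this way, since it accepts only lengths with $u_n=0$.

**Resolution and rarity add as angles.** For $\lambda+\gamma\le1$,
$$\mathcal E(\lambda,\gamma)=\sin^2\big(\arcsin\sqrt\lambda+\arcsin\sqrt\gamma\big).$$
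This gives the rate of exchange between better features and rarer hazards. The exponent reaches $1$ exactly when $\lambda+\gamma=1$.

### 6.2 Limits of the Results

1. **Features fitted to the hazard.** The decision rule may be trained without limit, but the feature map must be independent of the frame.
2. **Directed mutations.** Gradient steps, or proposals selected before they reach the gate, need not be isotropic.
3. **Exceptional frames.** The bounds average over the frame. Suppose a single frame is used throughout and the risk is at most $B$ in every frame. Markov's inequality then shows that at most a fraction $1/m$ of frames exceed $m$ times the ceiling.
4. **Computation.** The matching gate is efficient when $b=0$. In general it searches up to $2^b$ subspaces.

## 7 Conclusion

For isotropic mutations, compression in a random frame forces a tradeoff between utility and risk, whatever the shape of the unsafe set. The optimal tradeoff is asymptotically that of a half-space seen through Gaussian noise. It gives the ceiling $N^{\lambda+o(1)}$ and the schedule threshold $1/(1-\lambda)$, and neither can be improved. It remains open how the exponent changes when the features may be learned from a number of safety labels proportional to $d$.

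## Appendix A: Proof Details

### A.1 Proof of Lemma 1

Write $s=\sqrt{1-\rho^2}$.

(i) Conditioning on $Z_1$ gives
$$\partial_a\Gamma_\rho=\Phi\Big(\frac{y+\rho x}{s}\Big),\qquad K=\frac{\phi(x)}s\,\phi\Big(\frac{y+\rho x}{s}\Big).$$
Differentiation and symmetry give the second derivatives. They also give monotonicity and convexity in each argument. The standard identity $\partial_\rho\Gamma_\rho=-K$ gives monotonicity in $\rho$, and hence $\Gamma_\rho\le\Gamma_0=au$.

(ii) Now write $a=\Phi(-x)$ and $u=\Phi(-y)$ with $x,y\ge0$. Put $Q(x,y)=(x^2+2\rho xy+y^2)/(2s^2)$. Then
$$\Gamma_\rho(a,u)=\frac{e^{-Q(x,y)}}{2\pi s}\int_0^\infty\!\!\int_0^\infty\exp\Big(-\frac{z(x+\rho y)+z'(y+\rho x)}{s^2}-Q(z,z')\Big)\,dz\,dz'.$$
For $\rho$ bounded away from $1$, the integral lies between $c(1+x+y)^{-2}$ and $C$. So for $a=e^{-\alpha\ell}$ with fixed $\alpha>0$,
$$-\frac{\ln\Gamma_\rho(a,u)}\ell\to\frac{\alpha+2\sqrt{\lambda_0\alpha\gamma}+\gamma}{1-\lambda_0}.$$
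The limit is strictly increasing in $\alpha$. If $\lambda_0+\gamma\ge1$, it exceeds $1$ for every $\alpha>0$. Otherwise it equals $1$ at
$$\alpha=\big(\sqrt{(1-\lambda_0)(1-\gamma)}-\sqrt{\lambda_0\gamma}\big)^2=1-\mathcal E(\lambda_0,\gamma).$$
Monotonicity in $a$ completes the proof.

(iii) For $y=0$ and $x\to\infty$, rescale $z$ and $z'$ by $1/x$. Dominated convergence shows that the integral is asymptotic to $s^4/(\rho x^2)$. Thus
$$\Gamma_\rho(a,1/2)\sim\frac{s^3}{2\pi\rho x^2}\,e^{-x^2/(2s^2)}.$$
Setting $\Gamma_\rho(a,1/2)=r$ gives $x^2\sim2s^2\ell$, and then
$$e^{-x^2/2}\sim(4\pi\ell\rho/s)^{s^2}e^{-s^2\ell}.$$
Substituting into $a\sim e^{-x^2/2}/(x\sqrt{2\pi})$ gives the claim. ∎

### A.2 Proof of Lemma 3

Put $\kappa=k/d$. For $x\ge\kappa$ we have
$$\partial_x\mathrm{KL}(\kappa\|x)=\frac{x-\kappa}{x(1-x)}\ge4(x-\kappa).$$
Therefore
$$\mathrm{KL}(\kappa\|x')-\mathrm{KL}(\kappa\|x)\ge2(x'-x)^2\qquad(\kappa\le x\le x'<1).\tag{7}$$

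(i) We use the bound of [15, Lemma 2.2]: for $1\le j<d$ and $j/d\le x<1$,
$$\Pr(Y_j\ge x)\le\exp\big(-\tfrac d2\mathrm{KL}(j/d\,\|\,x)\big).$$
The binary entropy $\mathrm{Ent}$ is subadditive and satisfies $\mathrm{Ent}(z)\le z\ln(e/z)$. Hence
$$\begin{aligned}\mathrm{KL}(\kappa+\tfrac2d\,\|\,x)-\mathrm{KL}(\kappa\|x)&=\mathrm{Ent}(\kappa)-\mathrm{Ent}(\kappa+\tfrac2d)+\frac2d\ln\frac{1-x}x\\&\ge-\frac2d\ln\frac{ed}{2(1-x)}.\end{aligned}$$
Take $x=\lambda+\varepsilon$. By (7), $\frac d2\mathrm{KL}(\kappa\|x)\ge b\ln2+d\varepsilon^2$, and the claim follows.

(ii) Let $j=\max(k,1)$. The variable $Y_j$ has the Beta$(j/2,(d-j)/2)$ law. Its density at $x\in(0,1)$ is at least
$$c\exp\big(-\tfrac d2\mathrm{KL}(\kappa\|x)\big)\tag{8}$$
for an absolute constant $c>0$. Indeed, for $k\ge1$, Stirling's formula bounds the normalizing Beta integral by $C\kappa^{k/2}(1-\kappa)^{(d-k)/2}$. For $k=0$, that integral is at most $2$, so the density of $Y_1$ is at least $(1-x)^{d/2}/2$.

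Let $\varepsilon=d^{-1/3}$. If $\lambda-2\varepsilon\ge\kappa$, integrate (8) over $[\lambda-2\varepsilon,\lambda-\varepsilon]$ and apply (7):
$$\Pr(Y_j\ge\lambda-2\varepsilon)\ge c\,\varepsilon\,2^{-b}e^{d\varepsilon^2}.$$
All the copies fall below $\lambda-2\varepsilon$ with probability at most $\exp(-c\varepsilon e^{d\varepsilon^2}/4)=o(1)$.

Otherwise $\lambda-3\varepsilon<\kappa-\varepsilon$. Since $\mathbb EY_j\ge\kappa$ and $\operatorname{Var}Y_j\le1/(2d)$, Chebyshev's inequality shows that a single copy falls below $\lambda-3\varepsilon$ with probability at most $1/(2d\varepsilon^2)=o(1)$. ∎

## References

[1] A. Scrivens. Information-theoretic limits of safety verification for self-improving systems. arXiv:2603.28650.

[2] A. Scrivens. Empirical validation of the classification–verification dichotomy for AI safety gates. arXiv:2604.00072.

[3] Optimal one-dimensional projections for Gaussian half-spaces. arXiv:2612.46691.

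[4] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70, 1985.

[5] E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* 17, 2015.

[6] E. Carlen, E. Lieb and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* 14, 2004.

[7] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.

[8] E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.* 154, 2006.

[9] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 2010.

[10] R. Eldan, A. Wigderson and P. Wu. An optimal "It Ain't Over Till It's Over" theorem. arXiv:2208.03450.

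[11] B. Klartag and O. Regev. Quantum one-way communication is exponentially stronger than classical communication. arXiv:1009.3640.

[12] V. Guruswami and S. Li. Density Frankl–Rödl on the sphere. arXiv:2505.09839.

[13] Multivariate reverse hypercontractivity on the sphere and robust hardness of promise CSPs. arXiv:2612.25490.

[14] A. Kipnis and G. Reeves. Gaussian approximation of quantization error for estimation from compressed data. *IEEE Trans. Inform. Theory* 67, 2021.

[15] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22, 2003.
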